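\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}

\title[Independence and memory in importance sampling]{The cost of independence and of finite memory in importance sampling for extremals of $\beta$-Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\beta$-Jacobi ensemble is the spectrum of a tridiagonal matrix built from $2n-1$ independent Beta variables. We determine how well the tail probability $\mathbb P(\lambda_{(n)}>x)$ can be estimated by replacing their law with a product law or a Markov law. We assume that $\beta$ is fixed, that the dimensions grow proportionally with both edges soft, and that $x<1$ is fixed beyond the right edge. If the variables remain independent, the least relative second moment is $\exp\{(1+o(1))\log^2n/(4\log\rho)\}$ for an explicit $\rho=\rho(x)>1$. Thus asymptotic efficiency is attainable, but polynomial cost is not. If the successive pairs of variables form a Markov chain of order $d\ge1$, the least sample size for consistency is $n^{\kappa+o(1)}$, and we compute $\kappa$ for every $d=d_n$. In particular, strong efficiency requires $d\ge(1-o(1))\log n/(2\log\rho)$. The reason is that the conditioned matrix carries a soliton at a random depth of order $\log n$.
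\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 65C05, 60F10

\section{Introduction}

An importance sampling estimator is usually judged first on the exponential scale of large deviations. That scale hides subexponential factors, which decide whether a bounded, a polynomial or a still larger number of samples is needed. We find the size of the hidden factor for the largest $\beta$-Jacobi eigenvalue, optimized over all samplers that draw the variables of the tridiagonal model independently or with limited memory.

\subsection{Basic importance sampling}
Let $Q$ be a law with density $q$ and let $\cA$ be an event of probability $P$, all depending on $n$. A \emph{proposal} is a law $R$ with a density $r$ that is positive almost everywhere on $\cA$. Under $R$, the variable $F=\mathbf 1_{\cA}\,q/r$ has mean $P$. Write $Q^*=Q(\cdot\mid\cA)$, with density $q^*$ and expectation $\E^*$. The relative second moment is
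\begin{equation}\label{rsm}
\E^R[F^2]/P^2=\E^*[q^*/r].
\end{equation}
The estimator is \emph{strongly efficient} if \eqref{rsm} is bounded, and \emph{asymptotically efficient} if its logarithm is $o(|\log P|)$. The average $\widehat F_N$ of $N=N_n$ independent copies of $F$ is \emph{consistent} if $\widehat F_N/P\to1$ in probability. As Chatterjee and Diaconis \cite{CD} showed, consistency is governed by the typical size of $q^*/r$ under $Q^*$, which may be much smaller than its mean.

\subsection{Motivations}
The $\beta$-Jacobi ensemble $\mathcal J_n(p_1,p_2)$ has density proportional to
$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{\beta_1}(1-\lambda_i)^{\beta_2},\qquad \beta_i=\tfrac\beta2(p_i-n+1)-1,
$$
on $[0,1]^n$. Put $p=p_1+p_2$. From now on, $Q$ is the law of independent variables $\xi_1,\dots,\xi_{2n-1}$, with densities $q_m$, given by
\begin{align*}
\xi_{2k-1}&\sim\operatorname{Beta}\big(\tfrac\beta2(p_1-k+1),\tfrac\beta2(p_2-k+1)\big),\\
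\xi_{2k}&\sim\operatorname{Beta}\big(\tfrac\beta2(n-k),\tfrac\beta2(p-n-k+1)\big).
\end{align*}
Set $\xi_0=\zeta_0=0$ and $\zeta_m=(1-\xi_{m-1})\xi_m$. Let $J$ be the $n\times n$ symmetric tridiagonal matrix with $J_{kk}=\zeta_{2k-2}+\zeta_{2k-1}$ and $J_{k,k+1}=\sqrt{\zeta_{2k-1}\zeta_{2k}}$. Denote by
$$
\mu=\sum_{i=1}^n w_i\delta_{\lambda_{(i)}},\qquad \lambda_{(1)}<\dots<\lambda_{(n)},
$$
its spectral measure at the first basis vector. By Killip and Nenciu \cite[Theorem 2 and Proposition 5.3]{KN}, the eigenvalues follow $\mathcal J_n(p_1,p_2)$, and the weights form an independent Dirichlet$(\beta/2,\dots,\beta/2)$ vector. The $\xi_m$ are the canonical moments of $\mu$; see \cite{DS}.

Throughout we assume
$$
{\bf H}:\quad \beta>0\text{ is fixed},\qquad \frac n{p_1}\to\gamma\in(0,1),\qquad \frac{p_1}{p_2}\to\sigma,\qquad 0<\gamma\sigma<1.
$$
The empirical measure then converges to the Wachter law on $[u_1,u_2]$, and $\lambda_{(n)}\to u_2$ in probability (see \cite{MW}), where
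$$
u_{1,2}=\frac{\sigma}{1+\sigma}\Big(\sqrt{1-\tfrac{\sigma\gamma}{1+\sigma}}\mp\sqrt{\tfrac{\gamma}{1+\sigma}}\Big)^2 .
$$
We fix $x\in(u_2,1)$, take $\cA=\{\lambda_{(n)}>x\}$ and $P=P(x)=Q(\cA)$, and define $\rho>1$ by
\begin{equation}\label{rho}
\rho+\rho^{-1}=\frac{|4x-2u_1-2u_2|}{u_2-u_1}.
\end{equation}

Ma and Wang \cite{MW} proved, under conditions weaker than {\bf H}, a large deviation principle at speed $\beta n$ for the scaled extremals, and constructed asymptotically efficient estimators. They follow the method of Jiang, Leder and Xu \cite{JLX} for the Laguerre ensemble: diagonalize a tridiagonal model of size $n-1$ and insert one more eigenvalue. Strong efficiency under further restrictions on the dimensions is studied in \cite{JLX,MW2}.

These algorithms start from independent Beta variables but leave their laws unchanged. It is natural to ask what can be gained by changing those laws directly. A Sturm sequence decides $\cA$ in $O(n)$ operations, so such a sampler needs no eigenvalues at all. We show that it can match the asymptotic efficiency proved in \cite{MW}, and we find how much further it can go.

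Obstructions to state-independent sampling are known for random walks; see Glasserman and Wang \cite{GW} and, for heavy tails, Bassamboo, Juneja and Zeevi \cite{BJZ}. For light-tailed sums, exponential tilting loses a factor $\sqrt n$, which a state-dependent tilt removes \cite{BLG}. On the spectral side, the closest result is the sum rule of Gamboa, Nagel and Rouault \cite{GNR}. It identifies the large deviation cost of the canonical moments with a spectral cost, in which the term due to an outlier does not depend on the weight of the outlier. Our results come from resolving this degeneracy below the exponential scale. We know of no earlier lower bounds for product or Markov proposals in this problem.

\subsection{The conditioned tridiagonal model}
For $m\in\mathbb Z$, let $\bar\xi_m=p_1/p$ if $m$ is odd and $\bar\xi_m=n/p$ if $m$ is even. Lemma \ref{floquet} provides numbers $\rho_n\to\rho$ and $\bar\Theta^+_m>\bar\Theta^-_m>0$ with $\bar\Theta^\pm_{m+2}=\rho_n^2\bar\Theta_m^\pm$. For $s\in\mathbb R$, define $g_m(s)$ by
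\begin{equation}\label{soliton}
\frac{g_m(s)}{1-g_m(s)}=\frac{\bar\xi_m}{1-\bar\xi_m}\,
\frac{\bar D^+_m\bar D^-_{m-2}}{\bar D^+_{m-2}\bar D^-_m},
\qquad \bar D^\pm_m=\bar D^\pm_m(s)=1+\rho_n^{-s}\bar\Theta^\pm_m .
\end{equation}
This is a bump centered near $s$, with $g_m(s)-\bar\xi_m\asymp\rho_n^{-|m-s|}$. It is the one-soliton profile obtained by adding an atom to a spectral measure, a construction that goes back to Uvarov \cite{U}; see also \cite{GT}.

\begin{thm}\label{thmsol}
Assume {\bf H} and fix $x\in(u_2,1)$. Define $\tau$ by $\rho_n^{-\tau}=w_n/(1-w_n)$. Under $Q^*$, the variable $\frac{\beta n}2\rho_n^{-\tau}$ converges in law to $\operatorname{Gamma}(\beta/2)$, and the density of $\tau$ is bounded uniformly in $n$. For some $c>0$ and all large $n$, with $Q^*$-probability at least $1-e^{-c\log^3n}$,
\begin{equation}\label{tube}
0\le\tau\le\log^3n,\qquad \max_{1\le m\le2\log^3n}|\xi_m-g_m(\tau)|\le\varepsilon_n:=\frac{\log^6n}{\sqrt n}.
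\end{equation}
\end{thm}

Thus the soliton lies at depth $\log n/\log\rho_n$, with a fluctuation of order one, while the noise around it is only of order $n^{-1/2+o(1)}$.

\subsection{Efficiency of the importance sampling estimators}

\subsubsection{\bf Independent variables}
Fix $j\ge1$. Cut $\{1,\dots,2n-1\}$ into consecutive blocks of length $j$, the last one possibly shorter. Let $\mathcal I_j$ be the class of all proposals under which the blocks are independent. In particular, $\mathcal I_1$ is the class of all product proposals.

\begin{thm}\label{thmind}
Assume {\bf H}, fix $x\in(u_2,1)$ and $j\ge1$, and put $\mathcal E_n=\dfrac{\log^2n}{4j\log\rho}$. Then
$$
\inf_{R\in\mathcal I_j}\frac{\E^R[F^2]}{P^2}=e^{(1+o(1))\mathcal E_n}.
$$
Moreover, let $\epsilon>0$. If $N\le e^{(1-\epsilon)\mathcal E_n}$, then $\widehat F_N/P\to0$ in probability for every sequence of proposals in $\mathcal I_j$. If $N\ge e^{(1+\epsilon)\mathcal E_n}$, then $\widehat F_N$ is consistent for the proposal of Section \ref{secind}.
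\end{thm}

Since $|\log P|\asymp n$, the class $\mathcal I_1$ contains asymptotically efficient estimators. Yet none of its members works with polynomially many samples.

\subsubsection{\bf Finite memory}
The sampling algorithm in \cite{MW} draws one pair $(\xi_{2k-1},\xi_{2k})$ per step. We regard $\xi_{2n-1}$ alone as the last pair. A proposal has \emph{memory $d$} if the conditional law of each pair, given the earlier pairs, depends only on the last $d$ of them. The kernels are otherwise arbitrary and may depend on $k$ and on all the parameters.

\begin{thm}\label{thmmem}
Assume {\bf H} and fix $x\in(u_2,1)$ and $\epsilon>0$. For any sequence of integers $d=d_n\ge1$, put
$$
\kappa=\Big(\frac12-\frac{d\log\rho}{\log n}\Big)_++\frac1{4\log\rho}\log\frac{1-\rho^{-4d-4}}{1-\rho^{-4d}} .
$$
\begin{itemize}
\item[(i)] For every sequence of proposals with memory $d$, we have $\E^R[F^2]/P^2\ge n^{\kappa-o(1)}$. If $N\le n^{\kappa-\epsilon}$, then $\widehat F_N/P\to0$ in probability.
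\item[(ii)] There are proposals with memory $d$ for which $\widehat F_N$ is consistent whenever $N\ge n^{\kappa+\epsilon}$.
\end{itemize}
In particular, strong efficiency requires $d\ge(1-o(1))\log n/(2\log\rho)$.
\end{thm}

The two terms of $\kappa$ have different origins. The first is the cost of placing $\lambda_{(n)}$ within $1/n$ of $x$ without seeing the whole soliton. The second is the cost of estimating $\tau$ afresh at each step. The threshold $\log n/(2\log\rho)$ is the number of pairs in which the soliton rises above the noise.

\begin{rem}
Replacing $\xi_{2k-1}$ by $1-\xi_{2k-1}$ for all $k$ reflects $\mu$ about $1/2$ and exchanges $p_1$ and $p_2$. Hence Theorems \ref{thmind} and \ref{thmmem} also hold for $\{\lambda_{(1)}<x\}$ with $0<x<u_1$, where $\rho$ is still given by \eqref{rho}.
\end{rem}

\begin{rem}
The lower bounds concern the stated classes of proposals. They do not apply to the insertion estimator of \cite{MW}; see Remark \ref{remMW}. Theorem \ref{thmmem}(ii) bounds the sample size and makes no claim about second moments. We do not treat $\gamma\sigma=0$ or varying $\beta$.
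\end{rem}

Section 2 describes the samplers. Section 3 proves Theorem \ref{thmsol} and a Gaussian refinement of it. Section 4 proves Theorems \ref{thmind} and \ref{thmmem}. The lemmas are in Section 5, which does not rely on Sections 3 and 4.

In the rest of the paper $n$ is large and we write $\rho$ for $\rho_n$. This changes $\kappa$ by $o(1)$ and $\mathcal E_n$ by a factor $1+o(1)$. We put
$$
L=\log n,\qquad m_0=L/\log\rho,
$$
and fix $x_0\in(u_2,x)$. Positive constants $c,C$ do not depend on $n$ or on the proposal. For a set $S$ of indices, $q_S=\prod_{m\in S}q_m$.

We decompose the spectral measure as
\begin{equation}\label{peel}
\mu=(1-w_n)(\widetilde\mu+t\delta_y),\qquad y=\lambda_{(n)},\quad t=\rho^{-\tau}.
\end{equation}
The atoms and the canonical moments of $\widetilde\mu$ are denoted by $\widetilde\lambda_i$ and $\widetilde\xi_m$. Finally, $H(\xi)$ is the symmetric tridiagonal matrix indexed by $0,\dots,2n-1$ with zero diagonal and $H_{m-1,m}=\sqrt{\zeta_m}$. The restriction of $H^2$ to the even indices is $J$, so the eigenvalues of $H$ are $\pm\sqrt{\lambda_{(i)}}$.

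\section{The importance samplers}

\subsection{Independent blocks}\label{secind}
Divide $(0,1)$ into $n^4$ equal cells. For a block $B$, let $\nu_B=L^{-3}$ if $B\subset[1,2L^3]$, and $\nu_B=0$ otherwise. Treat the blocks independently, choosing for each one of the following three options.
\begin{enumerate}
\item With probability $\nu_B$, draw $s$ uniformly from $[0,L^3+1]$. Then draw the $\xi_m$, $m\in B$, independently and uniformly from $[g_m(s)-2\varepsilon_n,g_m(s)+2\varepsilon_n]$.
\item With probability $1/n$, choose a uniform cell independently for each $m\in B$, and draw $\xi_m$ from $q_m$ conditioned on that cell.
\item With the remaining probability, draw the block from $q_B$.
\end{enumerate}
Let $r_B$ be the resulting density. Since $\prod_B(1-\nu_B-1/n)\ge c$, for every union $S$ of blocks we have
\begin{equation}\label{Fbound}
F\le C\prod_{B\subset S}q_B/r_B .
\end{equation}

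\subsection{Finite memory}\label{secmem}
Let $M=2\lceil2m_0\rceil$. For $1\le m\le M$, set
$$
\eta_m^2=\frac{2\bar\xi_m(1-\bar\xi_m)}{\beta p},\qquad Y_m=\frac{\xi_m-\bar\xi_m}{\eta_m},\qquad f_m(s)=\frac{g_m(s)-\bar\xi_m}{\eta_m}.
$$
Let $\cN$ be the standard Gaussian density in any dimension. For a set $U$ of pair indices, $Y_U$ collects the coordinates in those pairs, and $Y_{[k]}=(Y_{2k-1},Y_{2k})$. We use the same notation for other vectors. Given $K>1$, define
\begin{equation}\label{markov}
G_U=\frac1{2K+2}\int_{m_0-K-1}^{m_0+K+1}\cN\big(Y_U-f_U(u)\big)\,\mathrm du,\qquad
r_k=\frac{G_{[k-d,k]}}{G_{[k-d,k-1]}},
\end{equation}
where indices below $1$ are dropped. The sampler draws $Y_{[k]}$ from $r_k$ for $k\le M/2$, and draws the remaining variables from $Q$. It has memory $d$. By induction on $k$, its marginal on an interval $U\subset[1,M/2]$ of at most $d+1$ pairs is $G_U$. We use this sampler for fixed $d$, and reweight it in Section \ref{seclong} when $d\to\infty$.

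\section{Proof of Theorem \ref{thmsol} and a Gaussian refinement}

\subsection{Proof of Theorem \ref{thmsol}}
The weights are independent of $\cA$. So under $Q^*$, $t$ is a ratio of independent Gamma variables with shapes $\beta/2$ and $\beta(n-1)/2$. This gives the limit law and the bounded density of $\tau$. Let $\Omega$ be the event on which
$$
\rho^{-L^3}\le t\le \frac{L^3}n,\qquad 0<y-x\le\frac{L^3}n,\qquad \max_{m\le2L^3}|\widetilde\xi_m-\bar\xi_m|\le\frac{L^2}{\sqrt n}.
$$
A $\operatorname{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $C/(a+b)$. Under the law $\widetilde Q$ of Lemma \ref{compare}, $\widetilde\xi_m$ is such a variable, with $a+b\ge cn$ and mean $\bar\xi_m+O(m/n)$. That lemma and the law of $t$ give $Q^*(\Omega^c)\le e^{-cL^3}$.

Work on $\Omega$ and let $m\le2L^3$. Let $v_m,\Theta^\pm_m,D_m^\pm$ be the quantities of Section \ref{secatom} for $\widetilde\mu$, $y$ and $t$. By Lemma \ref{floquet}, a product of $i$ consecutive transfer matrices for $(\bar\xi,x)$ has norm at most $C\rho^{i/2}$. If each factor is perturbed by $O(h)$ and $ih\le1$, expanding the product shows that it changes by at most
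\begin{equation}\label{product}
C\rho^{i/2}\big((1+Ch)^i-1\big)\le C\rho^{i/2}\,ih .
\end{equation}
Taking $h=L^2/\sqrt n$ and then summing squares, we obtain
\begin{equation}\label{vclose}
|v_m-\bar v_m|\le C\rho^{m/2}\Big(\frac{L^5}{\sqrt n}+\rho^{-m}\Big),\qquad
|\Theta^\pm_m-\bar\Theta^\pm_m|\le C\Big(\rho^m\frac{L^5}{\sqrt n}+m+2\Big).
\end{equation}
The second bound also holds for $m=-1,0$. Since $t\le L^3/n$, it follows that
\begin{equation}\label{Dclose}
D_m^\pm=\bar D_m^\pm(\tau)\big(1+O(L^5/\sqrt n)\big),\qquad D_m^\pm-1\le C\rho^{m-\tau}.
\end{equation}
Comparing Lemma \ref{atom} with \eqref{soliton} proves \eqref{tube}. \qed

\subsection{The Gaussian refinement}
Fix a large $K$ and put $I=[m_0-K,m_0+K]$. Constants may depend on $K$. For $s\in I$ and $m\le M$, set
$$
Z=Y-f(s),\qquad b_m(s)=\frac{\beta p\,\eta_m}2\,\frac{g_m(s)-\bar\xi_m}{g_m(s)(1-g_m(s))}\asymp\sqrt n\,\rho^{-|m-m_0|}.
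$$
By Lemma \ref{profile}, some $m_*\in[m_0-C,m_0-2]$ satisfies $|f'_{m_*}|\ge c\sqrt n$ on $I$. Hence, for every $Y$,
\begin{equation}\label{pin}
\Leb\{s\in I:|Y_{m_*}-f_{m_*}(s)|\le L\}\le CL/\sqrt n .
\end{equation}

We define a model law $\G$ for $(s,\xi)$. The position $s$ is uniform on $I$. Given $s$, the vector $Z\in\mathbb R^M$ is standard Gaussian conditioned on the slab
\begin{equation}\label{slab}
|\langle b(s),Z\rangle|\le L .
\end{equation}
The variables $\xi_{>M}$ are independent of $(s,Z)$ and have density $q_{>M}$. The slab has Gaussian measure $\asymp L/\sqrt n$. In the next statement, $q^*$ is expressed in the coordinates $(Y,\xi_{>M})$.

\begin{prop}\label{gauss}
One can adjoin to $Q^*$ a variable $s$ which, given $\xi$, is uniform on an interval of length $n^{-1/2}$, such that the following holds. There is an event $\Omega_K$, with $\lim_{K\to\infty}\varliminf_nQ^*(\Omega_K)=1$, on which $s\in I$ and
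\begin{equation}\label{density}
q^*=e^{O(\sqrt L)}\,\cN(Z)\,q_{>M}.
\end{equation}
Moreover, for every event $E$,
\begin{equation}\label{transfer}
Q^*(E\cap\Omega_K)\le e^{C\sqrt L}\,\G(E).
\end{equation}
\end{prop}

\begin{proof}
Put $S=\{1,\dots,M\}$ and $\Sigma=\sum_{m\in S}\rho^{-|m-m_0|}Z_m^2$.

\emph{Step 1: two expansions.} Let $s\in I$ and $\|Z\|_\infty\le L^7$. On compact subsets of $(0,1)$, up to a function whose first three derivatives are $O(1)$, $\log q_m(u)$ equals
$$
\tfrac{\beta p}2\big(\bar\xi_m\log u+(1-\bar\xi_m)\log(1-u)\big)-\tfrac{\beta m}4\log\big(u(1-u)\big).
$$
Consider $\log q_S(g(s))-\log q_S(\bar\xi)$. By Lemma \ref{profile}, replacing the factor $m$ by $m_0$ and extending the sums to $\mathbb Z$ costs $O(1)$. By Lemma \ref{eigen}(iii), $\log q_S(g(s))$ therefore varies by $O(1)$ on $I$. Also, $\eta_m^2(\log q_m)''(g_m(s))=-1+O(\rho^{-|m-m_0|}+L/n)$. Taylor's formula now gives
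\begin{equation}\label{taylor}
P^{-1}q_S(\xi)\prod_{m\in S}\eta_m=\Gamma\,\cN(Z)\exp\{-\langle b(s),Z\rangle+O(1+\Sigma)\},
\end{equation}
where $\Gamma=P^{-1}q_S(g(m_0))\prod_{m\in S}\sqrt{2\pi}\,\eta_m$.

Let $\phi$ be the eigenvector of Lemma \ref{eigen}, restricted to $0\le m<M$ and renormalized. Its squared entries at the two cuts are $O(1/n)$, and so is the mass removed. By Lemma \ref{eigen}(i) and (ii),
\begin{equation}\label{rayleigh}
\begin{gathered}
\langle\phi,H(\xi)\phi\rangle=\sqrt x+\frac{2\theta}{\beta p}\langle b(s),Z\rangle+O\Big(\frac{1+\Sigma}n\Big),\\
|(H(\xi)-\sqrt x)\phi|^2\le C(1+\Sigma)/n .
\end{gathered}
\end{equation}

\emph{Step 2: an upper bound for $\Gamma$.} Let
$$
E_s=\{\|Z\|_\infty\le L,\ \Sigma\le\sqrt L,\ |\langle b(s),Z\rangle|\le1\}.
$$
Decomposing $Z$ along $b(s)$ and its orthogonal complement shows that $E_s$ has Gaussian measure at least $c/\sqrt n$. So $Q(E_s)\ge P\,\Gamma e^{-C\sqrt L}/\sqrt n$ by \eqref{taylor}. On $E_s$, \eqref{rayleigh} gives $\lambda_{(n)}>x-C\sqrt L/n$. By \eqref{pin} and Lemma \ref{compare},
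$$
\int_IQ(E_s)\,\mathrm ds\le\frac{CL}{\sqrt n}\,P\Big(x-\frac{C\sqrt L}n\Big)\le \frac{Pe^{C\sqrt L}}{\sqrt n}.
$$
Hence $\Gamma\le e^{C\sqrt L}$.

\emph{Step 3: the choice of $s$.} Let $\ell=\lceil\log^2L\rceil$ and $m_1=\lceil m_0\rceil-2\ell$. Let $\Omega_K$ be the part of $\Omega$ on which
$$
|\tau-m_0|\le K-1,\quad y-x\le\frac{\sqrt L}n,\quad \max_i\widetilde\lambda_i\le x_0,\quad
\max_{|m-m_0|\le2\ell}|\widetilde\xi_m-\bar\xi_m|\le\frac\ell{\sqrt n}.
$$
Theorem \ref{thmsol} and Lemma \ref{compare} give the claimed limit of $Q^*(\Omega_K)$.

Work on $\Omega_K$. By \eqref{vclose}, $v_{m_1}$ is the sum of $z\bar v_{m_1}$, with $z=1+O(\varepsilon_n)$, and a contracting vector of length $O(\rho^{m_1/2}\varepsilon_n)$. Restart \eqref{product} at $m_1$, with $h=\ell/\sqrt n$. For $m_1\le m\le m_0+\ell$, this yields
\begin{align*}
|v_m-z\bar v_m|&\le C\rho^{m/2}\big(\ell^2/\sqrt n+\varepsilon_n\rho^{m_1-m}\big),\\
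|\Theta^\pm_m-z^2\bar\Theta^\pm_m|&\le C\big(\rho^m\ell^2/\sqrt n+\ell\varepsilon_n\rho^{m_1}+L\big).
\end{align*}
Define $\tau'$ by $\rho^{-\tau'}=z^2t$, so that $\tau'=\tau+O(\varepsilon_n)$. Off $\Omega_K$ put $\tau'=\tau$. Take $s$ uniform on $[\tau',\tau'+n^{-1/2}]$.

On $\Omega_K$ we have $s\in I$, and $\|Z\|_\infty\le L^7$ by \eqref{tube}. Since $\rho^{-\ell}$ is smaller than every negative power of $L$, Lemma \ref{atom} gives $|Z_m|\le C\ell^2$ for $|m-m_0|\le\ell$. Therefore $\Sigma\le C\ell^4\le\sqrt L$.

\emph{Step 4: the slab.} On $\Omega_K$, all eigenvalues of $H(\xi)$ other than $\sqrt y$ are at most $\sqrt{x_0}$. Expanding $\phi$ in eigenvectors gives
$$
0\le\sqrt y-\langle\phi,H\phi\rangle\le\frac{2|(H-\sqrt x)\phi|^2}{(\sqrt x-\sqrt{x_0})^2}.
$$
With \eqref{rayleigh}, this shows that $|\langle b(s),Z\rangle|\le C\sqrt L$. In particular \eqref{slab} holds, and $q^*=\Gamma e^{O(\sqrt L)}\cN(Z)q_{>M}$ by \eqref{taylor}.

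The joint density of $(s,Y,\xi_{>M})$ under $Q^*$ is at most $\sqrt n\,q^*$. Under $\G$ it is comparable to $\sqrt nL^{-1}\cN(Z)q_{>M}$ on the slab. Thus $Q^*(E\cap\Omega_K)\le\Gamma e^{C\sqrt L}\G(E)$. Taking $E$ to be the whole space gives $\Gamma\ge e^{-C\sqrt L}$. Together with Step 2, this proves \eqref{density} and \eqref{transfer}.
\end{proof}

\section{Proofs of Theorems \ref{thmind} and \ref{thmmem}}

\subsection{Proof of Theorem \ref{thmind}}
We check three statements. For every $\epsilon>0$ and every sequence of proposals in $\mathcal I_j$,
\begin{equation}\label{i1}
Q^*\big(q^*/r\le e^{(1-\epsilon)\mathcal E_n}\big)\to0 .
\end{equation}
For the proposal of Section \ref{secind},
\begin{align}
F/P&\le e^{\mathcal E_n+O(L\log L)}\quad\text{on }\Omega,\label{i2}\\
F/P&\le e^{CL^2}\quad\text{on }\cA.\label{i3}
\end{align}
By \eqref{rsm} and Lemma \ref{size}, \eqref{i1} gives both lower bounds. Since $Q^*(\Omega^c)\le e^{-cL^3}$, \eqref{i2} and \eqref{i3} give the upper bound on the second moment. Consistency then follows from Chebyshev's inequality.

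\subsubsection{\bf The verification of \eqref{i1}}
Fix $K$. Choose one index from each block $B$ with $K+C\le\dist(B,m_0)\le m_0/2$, and call the set of chosen indices $W$. For $m\in W$, Lemma \ref{profile} shows that $g_m$ is monotone on $I$ with $|g_m'|\ge c\rho^{-|m-m_0|}$. Put $R_m(s)=R(|\xi_m-g_m(s)|\le2\varepsilon_n)$. By Fubini's theorem,
$$
\int_IR_m(s)\,\mathrm ds\le C\varepsilon_n\rho^{|m-m_0|}.
$$
Let $I'$ be the set of $s\in I$ such that $R_m(s)\le L^2\varepsilon_n\rho^{|m-m_0|}$ for all $m\in W$. Markov's inequality gives $\Leb(I\setminus I')\le C/L$.

Take a $1/n$-net in $I'$ with at most $Cn$ points. Let $E$ be the union, over $s$ in the net, of the boxes $\{|\xi_m-g_m(s)|\le2\varepsilon_n,\ m\in W\}$. The coordinates in $W$ are independent under $R$, so
$$
R(E)\le Cn\prod_{m\in W}L^2\varepsilon_n\rho^{|m-m_0|}=e^{-\mathcal E_n+O(L\log L)}.
$$
If \eqref{tube} holds and $\tau\in I'$, then $\xi\in E$. By Theorem \ref{thmsol}, the probability in \eqref{i1} is thus at most
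$$
e^{(1-\epsilon)\mathcal E_n}R(E)+Q^*(E^c)\le Q^*(\tau\notin I)+o(1).
$$
Let $n\to\infty$ and then $K\to\infty$.

\subsubsection{\bf The verification of \eqref{i2}}
Fix $\xi\in\Omega$, and let $S$ be the union of the blocks that meet $[\tau-5m_0,\tau+5m_0]$. Let $\phi$ be the top unit eigenvector of $H(\xi)$. It has $\phi_0^2=w_n/2$. By \eqref{threeterm} and Lemma \ref{atom},
$$
\phi_m^2=\tfrac12\big(1/D^+_{m-2}-1/D^+_m\big),\qquad 0\le m\le2L^3 .
$$
These terms telescope, and \eqref{Dclose} gives $\sum_{|m-\tau|\ge5m_0-1}\phi_m^2\le Cn^{-5}$. So arbitrary changes of the coordinates outside $S$ alter $\langle\phi,H\phi\rangle$ by $O(n^{-5})$.

Put $h=(nL)^{-1/2}$. For $u\in[-h,h]^S$, Taylor's formula gives
\begin{align*}
\log q_S(\xi+u)&\ge\log q_S(\xi)+l_1(u)-C,\\
n\langle\phi,H(\xi+u)\phi\rangle&\ge n\sqrt x+l_2(u)-C,
\end{align*}
where $l_1,l_2$ are linear forms with coefficients $O(n)$. The image of $[-h/2,h/2]^S$ under $(l_1,l_2)$ is covered by $n^2$ unit squares. One of them has a preimage of volume at least $h^{|S|}/n^2$. Subtracting from this preimage one of its points, we obtain a subset of $[-h,h]^S$ of the same volume on which $|l_1|,|l_2|\le1$. Hence, by Lemma \ref{compare},
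\begin{equation}\label{qS}
c\,q_S(\xi)\,h^{|S|}n^{-2}\le P(x-C/n)\le CP .
\end{equation}

Now let $B\subset S$. By Lemma \ref{profile}, the box in option (1) of Section \ref{secind} contains $\xi_B$ whenever $0\le s-\tau\le c\min(1,\varepsilon_n\rho^{\dist(B,\tau)})$. Therefore
$$
r_B(\xi_B)\ge L^{-C}n^{j/2}\min\big(1,n^{-1/2}\rho^{\dist(B,\tau)}\big).
$$
Inserting this and \eqref{qS} into \eqref{Fbound}, we get
$$
\log\frac FP\le\sum_B\Big(\frac L2-\dist(B,\tau)\log\rho\Big)_++O(L\log L)\le\mathcal E_n+O(L\log L).
$$

\subsubsection{\bf The verification of \eqref{i3}}
Fix $\xi\in\cA$, and let $Q_m$ be the $q_m$-measure of the cell containing $\xi_m$. Option (2) and \eqref{Fbound} give, for every union $S$ of blocks,
\begin{equation}\label{cells}
F\le Cn^{5|S|}\prod_{m\in S}Q_m .
\end{equation}
Under $Q$, both $\max_m|\xi_m-\E\xi_m|\to0$ and $\lambda_{(n)}\to u_2$ in probability. So there is $\epsilon_0>0$ such that $\|H(\xi')\|\le\sqrt{x_0}$ whenever $\max_m|\xi'_m-\E\xi_m|\le\epsilon_0$. Call $m$ \emph{bad} if $|\xi_m-\E\xi_m|>\epsilon_0$.

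A bad index has $Q_m\le e^{-cn}$. Also $P\ge Q(\xi_1>x)\ge e^{-Cn}$, because $J_{11}=\xi_1$. Let $i_0$ be a large constant. If there are at least $i_0$ bad indices, take $S$ to be the union of the blocks containing $i_0$ of them. Then \eqref{cells} gives $F\le P$.

Otherwise, let $\xi'$ be obtained from $\xi$ by replacing each bad coordinate with its mean. The top unit eigenvector of $H(\xi)$ satisfies
$$
\phi=\big(\sqrt y-H(\xi')\big)^{-1}\big(H(\xi)-H(\xi')\big)\phi .
$$
The Neumann series gives $|\phi_m|\le C(x_0/x)^{i/2}$ if $m$ is at distance $i$ from the bad set. So there is a union $S$ of $O(L)$ blocks such that $|\phi_m|\le n^{-2}$ for all $m$ within distance one of $\{1,\dots,2n-1\}\setminus S$. Move the coordinates in $S$ within their cells, and change the others arbitrarily. Then $\langle\phi,H\phi\rangle$ changes by $O(n^{-2})$. It follows that $\prod_{m\in S}Q_m\le P(x-1/n)\le CP$, and \eqref{cells} gives \eqref{i3}. \qed

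\subsection{Proof of Theorem \ref{thmmem}}
Put $k_0=m_0/2=L/(2\log\rho)$. When $d>k_0$ we have $\kappa=o(1)$, so (i) is trivial, and (ii) follows from the case $d=\lfloor k_0\rfloor$. Passing to subsequences, we may therefore assume that $d\le k_0$ and that $d$ is either constant or tends to infinity.

Fix $K$. Call an event \emph{negligible} if its $\G$-probability is $O(n^{-c})$ for some $c>0$. By \eqref{transfer}, its intersection with $\Omega_K$ then has $Q^*$-probability $o(1)$. Write $r(Y)$ for the marginal density of $Y$ under a proposal. We prove the following for every $\epsilon>0$.
\begin{itemize}
\item[(a)] For every proposal with memory $d$, the event $\{r(Y)>n^{-\kappa+\epsilon}\cN(Z)\}$ is negligible.
\item[(b)] Some positive density $r(Y)$ with memory $d$ satisfies $r(Y)\ge n^{-\kappa-\epsilon}\cN(Z)$ with $Q^*$-probability at least $1-3Q^*(\Omega_K^c)-o(1)$.
\end{itemize}

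These statements suffice. Indeed, the event $\{r(\xi_{>M}\mid Y)>n^\epsilon q_{>M}\}$ is negligible by Markov's inequality. So (a) and \eqref{density} give $Q^*(q^*/r<n^{\kappa-3\epsilon})\to0$, once we let $K\to\infty$. In the same way, using the proposal $r(Y)q_{>M}$ in (b) shows that the infimum of $Q^*(q^*/r>n^{\kappa+2\epsilon})$ over proposals with memory $d$ tends to $0$. Lemma \ref{size} and \eqref{rsm} then prove the theorem.

We record the properties of the model that will be used. Put $A_k=\sqrt n\rho^{-2|k-k_0|}$. By Lemma \ref{profile}, uniformly for $|s-m_0|\le K+1$,
$$
|b_{[k]}|\asymp A_k,\qquad |f'_{[k]}|+|f''_{[k]}|\le CA_k .
$$
If $\pm(k_0-k)\ge C$, then both components of $f'_{[k]}$ have modulus $\asymp A_k$, and
$$
|f'_{[k+1]}|^2/|f'_{[k]}|^2=\rho^{\pm4}\big(1+O(\rho^{-2|k-k_0|})\big).
$$
For fixed $d$, put $\chi_d=\frac12\log\frac{1-\rho^{-4d-4}}{1-\rho^{-4d}}$ and
$$
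\chi(k)=(\chi_d+2\log\rho)\,\mathbf 1_{\{k_0/2\le k<k_0\}}+\chi_d\,\mathbf 1_{\{k_0\le k\le3k_0/2\}}.
$$
Then $\sum_k\chi(k)=\kappa L+O(1)$. Summing geometric series gives
\begin{equation}\label{ratio}
\log\frac{|f'_{[k-d,k]}|}{|f'_{[k-d,k-1]}|}=\chi(k)+O(\rho^{-2|k-k_0|}),\qquad C\le|k-k_0|\le k_0/2 .
\end{equation}

Let $\G_0$ be defined like $\G$, but without the conditioning \eqref{slab}. Given $s$ and $Z_U$, the slab has $\G_0$-probability at most $CL/|b_{U^c}|$. Hence the laws of $(s,Z_U)$ satisfy
\begin{equation}\label{free}
\G\le C\sqrt n\,|b_{U^c}|^{-1}\,\G_0 .
\end{equation}
The factor is bounded if $U$ omits a pair at bounded distance from $k_0$. Treating even and odd pairs separately, we see that for every $\delta>0$ and every nonrandom $U$, outside a negligible event,
\begin{equation}\label{typical}
\|Z\|_\infty\le L,\qquad \big||Z_U|^2-2|U|\big|\le\delta L .
\end{equation}

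\subsubsection{\bf The verification of (a) for fixed $d$}
Write $r(Y)=\prod_kr_k$, where $r_k$ is now an arbitrary conditional density of $Y_{[k]}$ given $Y_{[k-d,k-1]}$. Fix a small $\delta>0$ and a large integer $T\ge d+2$. The indices with $n^{3\delta}\le A_k\le n^{1/2-\delta}$ form two intervals. Cut them into boundedly many segments, on each of which $A_k$ varies by a factor of at most $n^\delta$.

Group the indices $k$ such that $[k-d,k]$ lies in a segment according to that segment and to $k\bmod T$. Group the remaining indices according to $k\bmod T$. For each group $\mathcal K$, the product $\prod_{k\in\mathcal K}r_k$ depends only on $Y_U$, where $U=\bigcup_{k\in\mathcal K}[k-d,k]$. This union is disjoint and omits a whole residue class. By \eqref{free}, we may study the product under $\G_0$. Let $\delta'>0$.

For a group of remaining indices, $\prod_{\mathcal K}r_k/\cN(Z_{[k]})$ has mean at most one. So it is at most $n^{\delta'}$ outside a negligible event.

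For a group in a segment, let $A$ be the least $A_k$ in the segment. Let $s_0$ be uniform on $I$, and let $V$ be an independent standard Gaussian. On $I$, the density of $s_0+V/A$ is at least one third of the uniform density. So we may take $s=s_0+V/A$. With $a=f'(s_0)/A$, each coordinate of $f_U(s)-f_U(s_0)-Va_U$ is $O(n^{-2\delta}L^2)$ when $|V|\le L$. On $\{|V|\le L,\ \|Z\|_\infty\le L\}$, dropping this error changes the conditional density of $Y_U$ by a factor $1+o(1)$. It is therefore enough to treat the linear model
$$
Y_U=f_U(s_0)+Va_U+Z_U,\qquad s_0\text{ fixed}.
$$

Reveal the intervals $[k-d,k]$, $k\in\mathcal K$, in increasing order of $A_k$, and within each interval reveal $Y_{[k]}$ last. Let $U(k)$ be the set of pairs revealed before $Y_{[k]}$. Given these pairs, $Y_{[k]}$ has a Gaussian density $r_k^0$ with covariance $\mathrm{Id}+a_{[k]}a_{[k]}^{\mathsf T}/(1+|a_{U(k)}|^2)$. The product $\prod_{\mathcal K}r_k/r^0_k$ has mean at most one. Moreover,
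$$
-\log r_k^0=\log2\pi+\frac12\log\Big(1+\frac{|a_{[k]}|^2}{1+|a_{U(k)}|^2}\Big)+E_k,
$$
where the $E_k$ are independent standard exponential variables. By geometric decay,
$$
1+|a_{U(k)}|^2=|a_{[k-d,k-1]}|^2\big(1+O(\rho^{-4T}+A^2/A_k^2)\big),
$$
and the terms $A^2/A_k^2$ have a bounded sum. Now use \eqref{ratio}, Markov's inequality for the product, and Chernoff's bound for $\sum E_k$. Outside a negligible event,
$$
\sum_{k\in\mathcal K}\log r_k\le-\sum_{k\in\mathcal K}\big(\log(2\pi e)+\chi(k)-C\rho^{-4T}\big)+\delta'L .
$$

By \eqref{typical}, we may replace $-|\mathcal K|\log(2\pi e)$ by $\log\cN(Z_{\mathcal K})$ at a further cost $\delta'L$. The sum of $\chi(k)$ over the remaining indices is $O(\delta L)$. Choose $\delta'$ small compared with $\delta$ divided by the number of groups, and sum over the groups. This gives
$$
\log r(Y)\le\log\cN(Z)-\kappa L+C(\delta+\rho^{-4T})L,
$$
where $C$ does not depend on $\delta$ or $T$. Statement (a) follows.

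\subsubsection{\bf The verification of (a) for $d\to\infty$}
Let $U_0$ consist of $d$ consecutive pairs with midpoint within distance one of $k_0$. Let $U_-$ and $U_+$ be the pairs to its left and to its right. We abbreviate the corresponding subscripts to $0,-,+$. Put $A_*=\sqrt n\rho^{-d}=n^{\kappa+o(1)}$. Then $A_*\ge1$, $|b_\pm|\asymp A_*$ and $|b_0|\asymp\sqrt n$. The memory assumption gives
$$
r(Y)=r(Y_-,Y_0)\,r(Y_+\mid Y_0).
$$
We may assume that $\|Z\|_\infty\le L$. Then \eqref{slab} implies
\begin{equation}\label{mid}
|\langle b_0(s),Z_0\rangle|\le L^2A_* ,
\end{equation}
an event of Gaussian measure at most $CL^2A_*/\sqrt n$.

Given $(s,Z_0)$, the event $\{r(Y_+\mid Y_0)>n^\delta\cN(Z_+)\}$ has $\G_0$-probability at most $n^{-\delta}$. By \eqref{free} with $U^c=U_-$, its intersection with \eqref{mid} has $\G$-probability at most $CL^2n^{-\delta}$.

By \eqref{free} with $U^c=U_+$, the $\G$-density of $(s,Y_-,Y_0)$ is at most $C\sqrt nA_*^{-1}\cN(Z_-,Z_0)$. On the event
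$$
\{r(Y_-,Y_0)>n^\delta A_*^{-1}\cN(Z_-,Z_0)\},
$$
this density is at most $Cn^{1/2-\delta}r(Y_-,Y_0)$. Integrating first in $s$ and using \eqref{pin}, we see that this event is also negligible.

Thus $r(Y)\le n^{2\delta}A_*^{-1}\cN(Z)$ outside a negligible event, which proves (a).

\subsubsection{\bf The verification of (b) for fixed $d$}
Take the sampler \eqref{markov}. We prove a two-sided estimate: for every $\epsilon>0$ and every nonrandom set $\mathcal K$ of pairs, outside a negligible event,
\begin{equation}\label{twosided}
\Big|\sum_{k\in\mathcal K}\Big(\log\frac{r_k}{\cN(Z_{[k]})}+\chi(k)\Big)\Big|\le\epsilon L .
\end{equation}
Taking all pairs gives (b).

Fix $\delta\in(0,1/4)$. Outside a negligible event, $\|Z\|_\infty\le L$, and $s$ is at distance at least $n^{-\delta}$ from all the points $s_m$ of Lemma \ref{profile}. Let $U$ be $[k-d,k]$ or $[k-d,k-1]$, and put $\Delta=f_U(u)-f_U(s)$. Then
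$$
\Lambda_U:=\log\frac{G_U}{\cN(Z_U)}=\log\frac1{2K+2}\int_{m_0-K-1}^{m_0+K+1}e^{\langle Z_U,\Delta\rangle-|\Delta|^2/2}\,\mathrm du,
$$
and $\log(r_k/\cN(Z_{[k]}))=\Lambda_{[k-d,k]}-\Lambda_{[k-d,k-1]}$. There are three ranges of $k$.

If $A_k\le L^{-3}$, then $\Lambda_U=O(L^{-2})$ and $\chi(k)=0$.

If $A_k\ge L^4$ and $|k-k_0|\ge C$, then $|\Delta|\ge cA_k|u-s|$. Up to a factor $1+o(1)$, the integral comes from $|u-s|\le CL/A_k$. There, linearizing $\Delta$ changes the exponent by $O(L^3/A_k)$. Hence
$$
\Lambda_U=\log\frac{\sqrt{2\pi}}{(2K+2)|f'_U(s)|}+\frac{\langle Z_U,f'_U(s)\rangle^2}{2|f'_U(s)|^2}+o(1).
$$
The difference of the logarithmic terms is given by \eqref{ratio}. Under $\G_0$ and given $s$, the differences of the quadratic terms are centered, have uniformly exponential tails, and are independent along each residue class modulo $d+2$. By Bernstein's inequality and \eqref{free}, this range contributes $O(\delta L)$ to \eqref{twosided}, outside a negligible event.

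Only $O(\log L)$ indices remain. For them, we use that the exponent lies between $-|Z_U|^2/2-|\Delta|^2$ and $|Z_U|^2-|\Delta|^2/4$. Since $|\Delta|\le CA_k|u-s|$, we have $\int e^{-|\Delta|^2}\mathrm du\ge c/(1+A_k)$. If $|k-k_0|\ge C$, we also have $\int e^{-|\Delta|^2/4}\mathrm du\le C/(1+A_k)$. If $|k-k_0|<C$, take any one coordinate $m$ in the pairs of $U$. By Lemma \ref{profile}(ii), $|\Delta_m|\ge cn^{1/2-2\delta}$ for $|u-s_m|\le cn^{-\delta}$, and $|f_m'|\ge cn^{1/2-\delta}$ on the rest of the range, which has at most two components. So the last integral is at most $Cn^\delta/(1+A_k)$. In all cases,
\begin{equation}\label{crude}
\Lambda_U=-\log(1+A_k)+O\big(1+|Z_U|^2+\delta L\,\mathbf 1_{\{|k-k_0|<C\}}\big).
\end{equation}
By \eqref{typical}, the remaining indices contribute $O(\delta L)$. As $\delta$ is arbitrary, \eqref{twosided} follows.

\subsubsection{\bf The verification of (b) for $d\to\infty$}\label{seclong}
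Fix $\delta>0$. Let $r$ be the sampler \eqref{markov} with a fixed memory $d_0$. By \eqref{twosided}, if $d_0$ is large enough, then outside a negligible event
\begin{equation}\label{base}
r(Y)\ge n^{-1/2-\delta}\cN(Z).
\end{equation}
Let $U_0$ and $A_*$ be as above, and let $U$ consist of the first $d_0$ pairs of $U_0$. The marginal of $r$ on $U_0$ is $G_U\prod_{k\in U_0\setminus U}r_k$. We have $A_k\asymp A_*$ on $U$, and $\sum_{U_0\setminus U}\chi(k)\ge d\log\rho-C$. The estimate \eqref{crude} holds for every $k$. Together with \eqref{typical} and \eqref{twosided}, it gives, outside a negligible event,
\begin{equation}\label{marg}
r(Y_0)\le n^{\delta}A_*^{-1}\rho^{-d}\cN(Z_0)=n^{-1/2+\delta}\cN(Z_0).
\end{equation}
Let $E_0$ be the set of $(s,Y_0)$ with $s\in I$ that satisfy \eqref{mid} and \eqref{marg}. Define
$$
\Xi(Y_0)=\frac1n+\sqrt n\,\Leb\{s:(s,Y_0)\in E_0\},\qquad r^\sharp=\frac{r\,\Xi}{\int r\,\Xi}.
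$$
The density $r^\sharp$ is positive. It is a product of functions of at most $d$ consecutive pairs, so it has memory $d$. By Fubini's theorem and the definition of $E_0$,
$$
\int r\,\Xi\le\frac1n+C\sqrt n\cdot n^{-1/2+\delta}\cdot\frac{L^2A_*}{\sqrt n}\le n^{2\delta}\rho^{-d}.
$$
Under $Q^*$ and given $\xi$, the variable $s$ has density at most $\sqrt n$. So $Q^*(E_0\mid\xi)\le\Xi$, and
$$
Q^*(\Xi<1/2)\le2Q^*(E_0^c)\le2Q^*(\Omega_K^c)+o(1).
$$
When $\Xi\ge1/2$ and \eqref{base} holds, we have $r^\sharp(Y)\ge\frac12n^{-3\delta}A_*^{-1}\cN(Z)$. This proves (b), and the proof of Theorem \ref{thmmem} is complete. \qed

\section{Appendix}

\subsection{Two probabilistic lemmas}
The first lemma is a version of the truncation argument of \cite{CD}.

\begin{lem}\label{size}
Let $0<\epsilon_n\to0$. If $Q^*(q^*/r\le\epsilon_nN)\to1$, then $\widehat F_N$ is consistent. If $Q^*(q^*/r\ge N/\epsilon_n)\to1$, then $\widehat F_N/P\to0$ in probability.
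\end{lem}

\begin{proof}
Let $E$ be the event in the hypothesis. The samples outside $E$ contribute to $\widehat F_N/P$ a nonnegative variable of mean $Q^*(E^c)\to0$. In the first case, the contribution of the samples in $E$ has mean $Q^*(E)\to1$ and variance at most $\epsilon_n$. In the second case $R(E)\le\epsilon_n/N$, so no sample falls in $E$ with probability at least $1-\epsilon_n$.
\end{proof}

Let $\widetilde Q$ be the law of the spectral measure for the parameters $(n-1,p_1-1,p_2-1)$. The next proof starts from the factorization used in \cite{JLX,MW}.

\begin{lem}\label{compare}
For every event $E$ that depends only on $\widetilde\mu$, we have $Q^*(E)\le C\widetilde Q(E)^{1/2}$. Moreover, $P(x+u/n)\le Ce^{-cu}P$ for $u\ge0$, and $P(x-u/n)\le Ce^{Cu}P$ for $0\le u\le L$.
\end{lem}

\begin{proof}
Under $Q$, the pair $(\widetilde\mu,y)$ in \eqref{peel} has law
$$
B_n\,y^{\beta_1}(1-y)^{\beta_2}\prod_{i<n}(y-\widetilde\lambda_i)_+^\beta\ \mathrm d\widetilde Q\,\mathrm dy
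$$
for a normalizing constant $B_n$. For $(x+x_0)/2\le y<1$, put $X_y=\sum_i\log(y-\widetilde\lambda_i\wedge x_0)$ and
$$
\Phi(y)=\log B_n+\beta_1\log y+\beta_2\log(1-y)+\beta\,\widetilde\E X_y .
$$
The product is at most $e^{\beta X_y}$. Equality holds on $\{\max_i\widetilde\lambda_i\le x_0\}$, whose $\widetilde Q$-probability tends to one.

On the ordered simplex, minus the log-density of $\widetilde\lambda$ has Hessian at least $cn\,\mathrm{Id}$, and $X_y$ is $C\sqrt n$-Lipschitz. Gaussian concentration for uniformly log-concave measures \cite{BL} gives $\widetilde\E e^{a(X_y-\widetilde\E X_y)}\le e^{Ca^2}$ for all real $a$. Hence the density of $y$ is comparable to $e^{\Phi(y)}$. By the Cauchy--Schwarz inequality, the part of this density that comes from $E$ is at most $Ce^{\Phi(y)}\widetilde Q(E)^{1/2}$.

The function $\Phi$ is concave. The Stieltjes transform of the Wachter law gives
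$$
\frac{\Phi'(y)}n\to-\frac{\beta(1+\sigma)}{2\gamma\sigma}\,\frac{\sqrt{(y-u_1)(y-u_2)}}{y(1-y)}<0 .
$$
So $-\Phi'\asymp n$ near $x$, and $-\Phi'\ge cn$ on $[x,1)$. Integrating in $y$ gives $P\asymp e^{\Phi(x)}/n$ and all three assertions.
\end{proof}

\begin{rem}\label{remMW}
Run the insertion estimator of \cite{MW} with exponential rate $an$ on the scale of $\lambda$, where $0<a<2\lim|\Phi'(x)|/n$. By the same bounds, its second moment is at most $Cn^{-1}\int_x^1e^{2\Phi(y)+an(y-x)}\mathrm dy\le CP^2$. So the costs in Theorems \ref{thmind} and \ref{thmmem} are due entirely to the restrictions on dependence.
\end{rem}

\subsection{Adding an atom}\label{secatom}
We recall the Szeg\H o recursion in real form; see \cite[Chapter 2]{DS} and \cite[Sections 13.1--13.2]{S}. Take a probability measure $\nu$ on $[0,1]$ whose canonical moments $\xi_m$ lie in $(0,1)$ for the indices considered. Write $y=\cos^2\vartheta$ with $0<\vartheta<\pi/2$, and let $O_\vartheta$ be the counterclockwise rotation by $\vartheta$. Put $v_1=(\cos\vartheta,\sin\vartheta)$ and
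\begin{equation}\label{szego}
v_{m+1}=O_\vartheta\operatorname{diag}\Big(\sqrt{\tfrac{1-\xi_m}{\xi_m}},\sqrt{\tfrac{\xi_m}{1-\xi_m}}\Big)v_m,\qquad
v_m=:\big(\sqrt{\xi_m}\,\psi_m^+,\sqrt{1-\xi_m}\,\psi_m^-\big).
\end{equation}
Set $\psi^+_0=1$ and $\psi^-_0=0$. As functions of $y$,
$$
\psi^+_{2k},\qquad \frac{\psi^+_{2k+1}}{\sqrt y},\qquad\frac{\psi^-_{2k+1}}{\sqrt{1-y}},\qquad\frac{\psi^-_{2k+2}}{\sqrt{y(1-y)}}
$$
are the orthonormal polynomials of degree $k$ for $\nu$, $y\nu$, $(1-y)\nu$ and $y(1-y)\nu$, respectively. The squared norms $h_m^\pm$ of the corresponding monic polynomials satisfy
\begin{equation}\label{norms}
\frac{h_m^+}{h_m^-}=\frac{\xi_m}{1-\xi_m},\qquad h_m^++h_m^-=\prod_{i=1}^{m-1}\xi_i(1-\xi_i).
\end{equation}
Reading \eqref{szego} forwards and backwards gives
\begin{equation}\label{fb}
\begin{aligned}
\sqrt{\xi_{m+1}}\,\psi^+_{m+1}&=\sqrt{y(1-\xi_m)}\,\psi_m^+-\sqrt{(1-y)\xi_m}\,\psi_m^-,\\
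\sqrt{1-\xi_{m-1}}\,\psi^+_{m-1}&=\sqrt{y\xi_m}\,\psi_m^++\sqrt{(1-y)(1-\xi_m)}\,\psi_m^- .
\end{aligned}
\end{equation}
Eliminating $\psi_m^-$ yields the eigenvalue equation for $H$,
\begin{equation}\label{threeterm}
\sqrt{\zeta_{m+1}}\,\psi^+_{m+1}+\sqrt{\zeta_m}\,\psi^+_{m-1}=\sqrt y\,\psi^+_m .
\end{equation}
Let $\Theta_m^\pm$ be the sum of $\psi_i^\pm(y)^2$ over $0\le i\le m$ with $i\equiv m\pmod2$, and let $D_m^\pm=1+t\Theta_m^\pm$. The next lemma is Uvarov's formula \cite{U} in these coordinates.

\begin{lem}\label{atom}
Passing from $\nu$ to $\nu+t\delta_y$ multiplies $h_m^\pm$ by $D_m^\pm/D_{m-2}^\pm$ and divides $\psi_m^\pm(y)$ by $(D_m^\pm D^\pm_{m-2})^{1/2}$. After normalization of the measure, it multiplies $\xi_m/(1-\xi_m)$ by $D_m^+D_{m-2}^-/(D^+_{m-2}D^-_m)$.
\end{lem}

\begin{proof}
In each of the four families, the Gram matrix of the monomials receives a rank-one update, which multiplies its determinant by $D_m^\pm$. The number $h_m^\pm$ is a ratio of consecutive Gram determinants, so the first claim follows. Expand the difference of the new and old monic polynomials in the old orthonormal basis, and evaluate at $y$. This shows that the value of the monic polynomial at $y$ is divided by $D^\pm_{m-2}$, which gives the second claim. The third follows from \eqref{norms}.
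\end{proof}

\subsection{The soliton}
Consider \eqref{szego} for $m\in\mathbb Z$, with $\xi=\bar\xi$ and $y=x$.

\begin{lem}\label{floquet}
The two-step transfer matrix has eigenvalues $\rho_n^{\pm1}$, where $\rho_n>1$ converges to the number defined in \eqref{rho}. Let $\bar v_m$ be the solution with $\bar v_{m+2}=\rho_n\bar v_m$ for which $v_1-\bar v_1$ is contracting, and let $\bar\psi_m^\pm$ be associated with it by \eqref{szego}. Then $|\bar\psi_m^\pm|\asymp\rho_n^{m/2}$, $\bar\psi_m^+\bar\psi_m^->0$, and
\begin{equation}\label{cot}
\sqrt{\bar\xi_m(1-\bar\xi_m)}\,\Big(\frac{\bar\psi^+_m}{\bar\psi_m^-}-\frac{\bar\psi^-_m}{\bar\psi_m^+}\Big)=\cot\omega\qquad\text{for all }m,
\end{equation}
where $\omega$ stays in a compact subset of $(0,\pi/2)$. In particular, the numbers $\bar\Theta_m^\pm:=(\bar\psi_m^\pm)^2/(1-\rho_n^{-2})$ satisfy $1+c\le\bar\Theta^+_m/\bar\Theta^-_m\le C$.
\end{lem}

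\begin{proof}
The two-step matrix has determinant one and trace
$$
\frac{x-\bar\xi_1(1-\bar\xi_2)-\bar\xi_2(1-\bar\xi_1)}{\sqrt{\bar\xi_1(1-\bar\xi_1)\bar\xi_2(1-\bar\xi_2)}},
$$
which converges to the right side of \eqref{rho}.

For $\omega\in[0,\pi/2]$, put $\alpha_m=\arcsin((1-2\bar\xi_m)\sin\omega)$. The angle $(\alpha_1+\alpha_2)/2$ vanishes at $\omega=0$. At $\omega=\pi/2$ it is positive, because $\bar\xi_1+\bar\xi_2<1$, and its squared cosine tends to $u_2<x$. So we can choose $\omega$, away from both endpoints, with $\alpha_1+\alpha_2=2\vartheta$.

Put $a_m=(\omega+\alpha_m)/2$ and $a_m'=(\omega-\alpha_m)/2$. Both lie in $(0,\omega)$, and
$$
\frac{\tan a_m'}{\tan a_m}=\frac{\sin\omega-\sin\alpha_m}{\sin\omega+\sin\alpha_m}=\frac{\bar\xi_m}{1-\bar\xi_m},\qquad a_m'+\vartheta=a_{m+1}.
$$
Thus step $m$ sends the direction with angle $a_m$ to the direction with angle $a_{m+1}$. The diagonal factor preserves the product of the two coordinates, so the squared length is multiplied by
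$$
\frac{\sin2a_m}{\sin2a_m'}=\frac{\tan\omega+\tan\alpha_m}{\tan\omega-\tan\alpha_m}.
$$
Since $\alpha_1+\alpha_2>0$, the product of two consecutive multipliers exceeds one. So these are the expanding directions.

Replacing $\omega$ by $\pi-\omega$ gives the contracting directions. At $m=1$, the contracting angle exceeds the angle $\vartheta$ of $v_1$ by $(\pi-\omega-\alpha_2)/2$, which stays in a compact subset of $(0,\pi/2)$. Hence $|\bar v_1|\asymp1$. Finally, the left side of \eqref{cot} equals
$$
(1-\bar\xi_m)\cot a_m-\bar\xi_m\tan a_m=\frac{1-\tan a_m\tan a_m'}{\tan a_m+\tan a_m'}=\cot\omega .
$$
This completes the proof.
\end{proof}

\begin{lem}\label{profile}
The following hold uniformly in $m$, $s$ and large $n$.
\begin{itemize}
\item[(i)] The value $g_m(s)$ stays in a compact subset of $(0,1)$. Also, $g_m(s)-\bar\xi_m\asymp\rho^{-|m-s|}$ and $|g_m'(s)|+|g_m''(s)|\le C\rho^{-|m-s|}$.
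\item[(ii)] There is $s_m=m+O(1)$ such that $g_m'(s)$ has the sign of $s_m-s$, and $|g_m'(s)|\asymp\rho^{-|m-s|}\min(1,|s-s_m|)$.
\item[(iii)] If $\pm(s-m)\ge C$, then $g'_{m+2}(s)/g_m'(s)=\rho^{\pm2}(1+O(\rho^{-|m-s|}))$.
\end{itemize}
\end{lem}

\begin{proof}
Put $l=\log\rho$, and define $s_m$ and $\Delta_m$ by $\log\bar\Theta_m^\pm=l(s_m+1)\pm\Delta_m$. Then $s_{m+2}=s_m+2$, while $\Delta_m\asymp1$ has period two. With $u=l(s_m-s)$, differentiating \eqref{soliton} gives
$$
\frac{g_m'}{g_m(1-g_m)}=\frac{2l\sinh l\,\sinh\Delta_m\,\sinh u}{\big(\cosh l+\cosh(u+\Delta_m)\big)\big(\cosh l+\cosh(u-\Delta_m)\big)} .
$$
Also, $g_m(s)\to\bar\xi_m$ as $s\to\pm\infty$. All the assertions follow from these two facts.
\end{proof}

In the last lemma, $H$ is the two-sided matrix built from a sequence indexed by $\mathbb Z$.

\begin{lem}\label{eigen}
Let $s\in\mathbb R$ and $g=g(s)$.
\begin{itemize}
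\item[(i)] There is a unit vector $\phi$ with $H(g)\phi=\sqrt x\,\phi$ and $\phi_m^2\le C\rho^{-|m-s|}$.
\item[(ii)] With $\theta=\frac12\sqrt{1-x}\,\tan\omega$,
$$
\frac{\partial}{\partial\xi_m}\langle\phi,H(\xi)\phi\rangle\Big|_{\xi=g}=\theta\,\frac{g_m-\bar\xi_m}{g_m(1-g_m)} .
$$
\item[(iii)] The following two sums do not depend on $s$:
$$
\sum_{m\in\mathbb Z}\Big(\bar\xi_m\log\frac{g_m}{\bar\xi_m}+(1-\bar\xi_m)\log\frac{1-g_m}{1-\bar\xi_m}\Big),\qquad
\sum_{m\in\mathbb Z}\log\frac{g_m(1-g_m)}{\bar\xi_m(1-\bar\xi_m)} .
$$
\end{itemize}
\end{lem}

\begin{proof}
For the measure with canonical moments $(\bar\xi_m)_{m\ge1}$, we have $v_m=\bar v_m+O(\rho^{-m/2})$ and $\Theta_m^\pm=\bar\Theta_m^\pm+O(m)$. Add the mass $\rho^{-s-2i}$ at $x$, apply Lemma \ref{atom} at the index $m+2i$, and let $i\to\infty$. We find that
$$
\widehat\psi_m^\pm=\rho^{-s/2}\,\bar\psi_m^\pm\,(\bar D_m^\pm\bar D^\pm_{m-2})^{-1/2}
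$$
solves \eqref{fb} and \eqref{threeterm} with $\xi=g$ and $y=x$. The terms $(\widehat\psi_m^+)^2=1/\bar D^+_{m-2}-1/\bar D^+_m$ sum to $2$. So $\phi=\widehat\psi^+/\sqrt2$ satisfies (i).

By \eqref{fb}, the derivative in (ii) is
$$
\phi_m\Big(\sqrt{\tfrac{1-g_{m-1}}{g_m}}\,\phi_{m-1}-\sqrt{\tfrac{g_{m+1}}{1-g_m}}\,\phi_{m+1}\Big)
=\frac{\sqrt{1-x}\;\widehat\psi_m^+\widehat\psi_m^-}{2\sqrt{g_m(1-g_m)}} .
$$
Put $X=\bar\xi_m\bar D_m^+\bar D^-_{m-2}+(1-\bar\xi_m)\bar D_m^-\bar D^+_{m-2}$. From \eqref{soliton},
\begin{align*}
\sqrt{g_m(1-g_m)}\;\widehat\psi_m^+\widehat\psi_m^-&=\rho^{-s}\sqrt{\bar\xi_m(1-\bar\xi_m)}\;\bar\psi_m^+\bar\psi_m^-/X,\\
g_m-\bar\xi_m&=\rho^{-s}\,\bar\xi_m(1-\bar\xi_m)\big((\bar\psi_m^+)^2-(\bar\psi_m^-)^2\big)/X .
\end{align*}
By \eqref{cot}, the second line is $\cot\omega$ times the first. This proves (ii).

Now differentiate $\langle\phi,H(g)\phi\rangle=\sqrt x$ in $s$. Since $\phi$ is a unit eigenvector, its derivative does not contribute. Then (ii) gives
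$$
\sum_m\frac{(g_m-\bar\xi_m)\,g_m'}{g_m(1-g_m)}=0,
$$
so the first sum in (iii) is constant. Finally, \eqref{norms} and Lemma \ref{atom} give, in the same limit $i\to\infty$,
$$
\prod_{k<m}\frac{g_k(1-g_k)}{\bar\xi_k(1-\bar\xi_k)}=\bar\xi_m\frac{\bar D_m^+}{\bar D^+_{m-2}}+(1-\bar\xi_m)\frac{\bar D^-_m}{\bar D^-_{m-2}} .
$$
The right side tends to $\rho^2$ as $m\to\infty$. So the second sum equals $2\log\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJZ} A. Bassamboo, S. Juneja and A. Zeevi, On the inefficiency of state-independent importance sampling in the presence of heavy tails, \emph{Oper. Res. Lett.} 35 (2007).

\bibitem{BLG} J. Blanchet, K. Leder and P. Glynn, Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune, in \emph{Monte Carlo and Quasi-Monte Carlo Methods 2008}, Springer, 2009.

\bibitem{BL} S. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000).

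\bibitem{CD} S. Chatterjee and P. Diaconis, The sample size required in importance sampling, \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{DS} H. Dette and W. J. Studden, \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}, Wiley, 1997.

\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault, Sum rules via large deviations, \emph{J. Funct. Anal.} 270 (2016); arXiv:1407.1384.

\bibitem{GT} F. Gesztesy and G. Teschl, Commutation methods for Jacobi operators, \emph{J. Differential Equations} 128 (1996).

\bibitem{GW} P. Glasserman and Y. Wang, Counterexamples in importance sampling for large deviations probabilities, \emph{Ann. Appl. Probab.} 7 (1997).

\bibitem{JLX} T. Jiang, K. Leder and G. Xu, Rare-event analysis for extremal eigenvalues of white Wishart matrices, \emph{Ann. Statist.} 45 (2017); arXiv:1408.6892.

\bibitem{KN} R. Killip and I. Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} 2004, no. 50; arXiv:math/0410034.

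\bibitem{MW} Y. Ma and S. Wang, Asymptotically efficient estimators for tail probabilities of extremals of $\beta$-Jacobi ensembles, arXiv:2409.16868.

\bibitem{MW2} Y. Ma and S. Wang, Importance sampling for the extremal eigenvalue of $\beta$-Jacobi ensemble, arXiv:2409.16873.

\bibitem{S} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 2: Spectral Theory}, Amer. Math. Soc., 2005.

\bibitem{U} V. B. Uvarov, The connection between systems of polynomials orthogonal with respect to different distribution functions, \emph{USSR Comput. Math. Math. Phys.} 9 (1969).

\end{thebibliography}

\end{document}
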